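\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\para}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\isum}{\overline{\sum}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algo}{\textsc{irregulars}}

\begin{document}
\title{Irregulars: Probing an Arbitrarily Changing Network\\with Polylogarithmic Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textit{``It is a capital mistake to theorize before one has data.''}
\begin{flushright}[Sherlock Holmes in \emph{A Scandal in Bohemia}]\end{flushright}

\begin{abstract}
Pieces of information (items) appear on hidden subsets of the $n$ nodes of a
network and lose their novelty over time. An observer probes a few nodes per
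step and pays for the novelty of the items it has not yet found. Mahmoody,
Riondato, and Upfal showed that the best memoryless schedule solves a convex
program when the items come from a stationary process that is known or has
been sampled in advance.

We show that the observer needs neither the process, nor a sample, nor
stationarity. Our algorithm, \algo, learns only from its own probes. On
\emph{every} sequence of $T$ steps with boundedly many items per step, its
expected total cost exceeds that of the best memoryless schedule in hindsight
by $O(n\log^2T)$. With one probe per step, $\Omega(n\log T)$ is unavoidable. A
variant keeps the excess polylogarithmic in $T$ even if the nodes delete each
item after $O(\log T)$ steps. The results hold for a broad class of novelty
functions with exponential tails.
\end{abstract}

\section{Introduction}\label{sec:intro}
A news aggregator, a trading system, or a security analyst can inspect only a
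few sources at a time. The same story or failure usually shows up at several
of them, and one sighting is enough if it comes early. Mahmoody, Riondato, and
Upfal~\cite{MRU} modeled this task as a probing problem. They identified its
main difficulty as scheduling the probes without knowing how items are
generated and where they spread.

Their solution assumes that the items of different steps are independent and
identically distributed. It sweeps the network to collect a sample, optimizes
a schedule for that sample, and starts over when a heuristic test suggests a
change. This leaves open how much an observer must lose in total by not
knowing the process, and what can be guaranteed when there is no stationary
process to learn.

One would expect a loss of at least $\sqrt T$ over $T$ steps, as in
adversarial bandit problems. The observer sees only the nodes that it probes,
every probe spent on learning is taken from the search, and the value of a
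node depends on its hidden overlap with the others. We prove that the loss is
polylogarithmic in $T$.

\paragraph*{Contributions}
We measure an observer by its \emph{regret}: its expected total cost minus
that of the best memoryless schedule for the sequence that occurred. Let $m$
bound the number of items per step.
\begin{itemize}
\item We present \algo, a polynomial-time algorithm with regret
$O(mn\log^2T)$ on every sequence of items (Thm.~\ref{thm:main}). This is the
cost of sweeping the network $O(\log^2T)$ times. To our knowledge, no bound
below $\sqrt T$ was known for this problem, even for a stationary process.
\item We show that a polylogarithmic bound does not require the nodes to
store old items. If items disappear after $O(\log T)$ steps, a second
algorithm has regret $O(mn^2\log^3T)$ (Thm.~\ref{thm:expire}).
\item We prove a lower bound of $\Omega(mn)$ for any fixed number of probes
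per step, and of $\Omega(mn\log T)$ for one probe per step
(Thm.~\ref{thm:lower}). Thus Thm.~\ref{thm:main} determines the minimax regret
up to logarithmic factors.
\end{itemize}
Our observers are not memoryless. They make consecutive probes slightly
negatively correlated, and the resulting saving pays for a learning rate that
shrinks only polylogarithmically with $T$. Schedules with memory and other
novelty functions are the two directions proposed in~\cite{MRU}.

\para{Paper Organization} Sect.~\ref{sec:def} defines the problem, and
Sect.~\ref{sec:related} reviews earlier work. The algorithms and their
analysis are in Sect.~\ref{sec:algo}, and the lower bounds are in
Sect.~\ref{sec:lower}. Sect.~\ref{sec:concl} lists open questions.

\section{Problem Definition}\label{sec:def}
Let $V=[n]$ with $n\ge2$, and let $T\ge2$. At the start of each step
$1,\dots,T$, at most $m$ \emph{items} are generated, each on a set
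$S\subseteq V$ of nodes. The sequence of items is arbitrary, but it does not
depend on the random choices of the observer.

\para{Probing} In each step, including those after $T$, the observer probes
$c$ nodes. As in~\cite{MRU}, a probe of $v$ returns all items generated so far
whose set contains $v$, and it does not reveal their sets. The observer can
read the generation time of a returned item and can recognize copies of the
same item.

\para{Novelty and load} A \emph{novelty function} $f$ satisfies
$0\le f(a)\le\theta^a$ for some $\theta\in(0,1)$ and all integers $a\ge0$,
and $f(1),f(2)>0$. The \emph{load} of an item is the novelty that it
accumulates while uncaught:
\[
\sum_{a\ge0}f(a)\,\one[\text{no node of $S$ is probed in the first $a$ steps of the item}].
\]

\para{Memoryless schedules} A memoryless schedule draws every probe
independently from a distribution $q$ on $V$. The expected load of an item is
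then $\Phi(1-q(S))$, where
\[
\Phi(y)=\sum_{a\ge0}f(a)\,y^{ca}.
\]
For $f(a)=\theta^a$ this is $1/(1-\theta(1-q(S))^c)$, the cost
of~\cite[Lemma~1]{MRU}.\footnote{The text of~\cite{MRU} describes the $c$
draws of a step as made without replacement. Its cost formula and its
algorithm are those of independent draws, and we follow the formula. For $c=1$
there is no difference.}

\para{Problem definition} Given $n,m,T,c$, and $f$, we seek an observer whose
\emph{regret}
\[
\E[\text{total load of the items}]-\min_q\sum_{\text{items}}\Phi(1-q(S))
\]
is small for every sequence of items.

Throughout, $C$ denotes a positive constant that depends only on $f$,
$\theta$, and $c$, and may change from one occurrence to the next. Asymptotic
notation hides the same dependence. For a vector $p$ on $V$ we write
$p(S)=\sum_{v\in S}p(v)$ and $|p|=p(V)$.

\section{Related Work}\label{sec:related}
The closest work is~\cite{MRU}, which introduced the model. Its sampling
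theorem states a relative error of order $\sqrt{\log n/\ell}$ after $\ell$
steps of a stationary process. This does not give regret below order
$\sqrt T$. Mahmoody, Kornaropoulos, and Upfal~\cite{MKU} prove convergence to
the best memoryless schedule when every item sits at a single node. Cohen et
al.~\cite{Cohen} study overlapping sets with known weights and undiscounted
delay. There, the best memoryless schedule is within a factor two of the
unrestricted optimum, which is NP-hard to compute.

In \emph{Web crawling}, Upadhyay et al.~\cite{Upadhyay} obtain regret
$O(\sqrt T)$ for Poisson changes. Kolobov, Bubeck, and Zimmert~\cite{KBZ}
obtain $O(T^{2/3})$ for adversarial costs, and Tripathi and Modiano~\cite{TM}
learn with adversarial costs of the age of information. These models have
other feedback and other benchmarks than ours, and they have no hidden copies.

In \emph{online learning}, regret $O(n\log T)$ is known for exp-concave
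losses that are revealed in full~\cite{Cover,HAK}. Here that would mean being
told the set of every item. With bandit feedback, $\sqrt T$ is unavoidable for
linear losses~\cite{ACFS} and for smooth strongly convex ones~\cite{Shamir}.

Several of our tools have precedents. A small advantage over the benchmark can
remove the $\sqrt T$ term, as happens with abstention~\cite{NZ} and with extra
probes~\cite{Bhaskara} (see also~\cite{Guan} on bandits with probing). Our
observer has the same budget as its benchmark, and the benchmark is a mixture.
Our weights combine exponential weights with the logarithmic
barrier~\cite{Foster}, in the spirit of~\cite{BCL}. The bias in
Sect.~\ref{sec:expire} is modeled on the correction term of~\cite{WL}. The
revisits in Sect.~\ref{sec:main} are a form of rejection sampling.
Cesa-Bianchi et al.~\cite{CB} use, for switching costs, trials that start at
random and continue while they pay, and analyze them through the rounds at
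which a trial would never end. Lemma~\ref{lem:bet} uses the same idea.

\section{The IRREGULARS Algorithm}\label{sec:algo}
We first bound the load of one item under slowly changing, negatively
correlated probes. We then present \algo, and finally its variant for items
that expire.

\subsection{The Load of One Item}\label{sec:item}
The regret is always at most $CmT$, so we assume $n\le T$. Number the probes
$X_1,X_2,\dots$, with $c$ of them per step. We write an item as $(t,S)$, where
$t$ is the index of the first probe that can see it. Put $w_{ca}=f(a)$, and
$w_k=0$ if $c\nmid k$. The load of $(t,S)$ is then
$\sum_kw_k\one[X_t,\dots,X_{t+k-1}\notin S]$, and $\Phi(y)=\sum_kw_ky^k$.

Let $k_0=\max\{c,2\}$, so that $w_{k_0}>0$. Choose $K=\Theta(\log T)$ with
$K\ge k_0$ and $\sum_{k>K}w_k\le1/T$. In this section we set $w_k=0$ for
$k>K$, at a cost of at most $m$ in regret. Put
\[
L=2K+2,\qquad B=7\Phi'(1),\qquad T'=cT+9L,\qquad h(z)=z\min\{z,1/n\}.
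\]
The \emph{window} of $(t,S)$ consists of the indices $t,\dots,t+L-1$. The
observer ignores the items with $t\le5L$, at a cost of $CmL$. Items with $S=V$
cause no regret and contribute zero to all estimates below. We write $\isum$
for $1/m$ times the sum over the remaining items.

The random bits of the observer come in independent batches $\omega_s$,
$s\in\mathbb Z$, and different random choices use different bits. Let $\F_s$
be generated by the batches up to $s$. A quantity with index $s$ is
\emph{prepared} if it is $\F_{s-5L}$-measurable. We write $\E_t$ and $\Pr_t$
for conditioning on $\F_{t-4L}$. This conditioning fixes all prepared
quantities with index at most $t+L$.

\paragraph{Correlated probes}
Let $b$ be a distribution on $V$, and call $v$ \emph{light} if
$b(v)<1/(2n)$. Let $U$ range over the $n$ singletons and the set of light
nodes, and define
\[
M_b(u,v)=b(u)b(v)\sum_U(\one_U(u)-b(U))(\one_U(v)-b(U)).
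\]
The rows and columns of $M_b$ sum to zero, and $M_b(u,v)\le3b(u)b(v)$. Let
\[
G_b(S)=\sum_{u,v\in S}M_b(u,v)=\sum_U\bigl(b(U\cap S)-b(U)b(S)\bigr)^2=G_b(V\setminus S).
\]

\begin{lemma}\label{lem:gain}
If $b(S)\le1/2$, then $G_b(S)\ge\frac14\sum_{v\in S}b(v)^2$ and
$G_b(S)\ge h(b(S))/32$.
\end{lemma}
\begin{proof}
The singletons in $S$ give the first bound. Let $x=b(S)$. If the non-light
nodes of $S$ have mass at least $x/4$, the first bound is at least $x/(32n)$.
Otherwise the set of light nodes, whose mass is at most $1/2$, contributes at
least $(3x/4-x/2)^2=x^2/16$.
\end{proof}

Let $b_1,b_2,\dots$ be prepared distributions with $b_{s+1}\ge b_s/3$. We
define a \emph{stream} $Y_1,Y_2,\dots$ of nodes from them. Toss a fair coin
for each index, and call $(s,s+1)$ a \emph{pair} if its coins show $(0,1)$.
Pairs are disjoint. The two nodes of a pair have the joint law
\[
b_s(u)b_{s+1}(v)-M_{b_s}(u,v)/9,
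\]
which is nonnegative and has marginals $b_s$ and $b_{s+1}$. Specifically, we
use bits of $\omega_s$ to draw $Y_s$ from its conditional law given $Y_{s-1}$
if $(s-1,s)$ is a pair, and from $b_s$ otherwise.

For an item $(t,S)$, let $S'$ be one of $S$ and $V\setminus S$ with
$b_t(S')\le1/2$. With $s$ ranging over the window, define
\begin{gather*}
x_s=\Pr\nolimits_t(X_s\in S),\quad x=x_t,\quad y=1-x,\quad
\Delta=\max_s|x_s-x|,\quad G=G_{b_t}(S),\quad\nu=y^{k_0-2},\\
\hat\alpha=\sum_{k=1}^Kkw_k\prod_{i=1}^{k-1}\one[X_{t+2i+2}\notin S],\qquad
\alpha=\E_t\hat\alpha .
\end{gather*}
The variable $\hat\alpha\in[0,\Phi'(1)]$ estimates the slope $\Phi'(y)$. Fix
$\kappa_0\in(0,1/2]$ with $(1+\kappa_0)^c\theta<1$.

\begin{lemma}\label{lem:item}
Suppose that the following hold under $\Pr_t$.
\begin{enumerate}
\item[(i)] The pairing is independent of the bits that draw the $Y_s$, and
$(t,t+1)$ is a pair with probability at least $1/8$.
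\item[(ii)] For each $s$ in the window, a random decision either sets
$X_s=Y_s$, with probability at least $1/4$, or names a node to be $X_s$. These
decisions are independent of each other, of the pairing, and of the stream.
\item[(iii)] $y>0$ and $\Delta\le\kappa_0y$.
\end{enumerate}
Then $X_t,X_{t+2},\dots,X_{t+2K}$ are independent, $\alpha\le C\nu$, and
$\nu y\le C\alpha$. Every $\alpha'\in[\Phi'(y-\Delta),\Phi'(y+\Delta)]$
satisfies $\alpha'\le C\alpha$ and $|\alpha'-\alpha|\le C\nu\Delta$. Moreover,
for every distribution $q$,
\begin{equation}\label{eq:item}
\E_t[\mathrm{load}]-\Phi(1-q(S))\le\alpha\,(q(S)-x)+C\alpha\Delta
-\frac{\nu}{C}\bigl(G+(q(S)-x)^2\bigr).
\end{equation}
\end{lemma}
\begin{proof}
Given the pairing, the probes in the window split into independent blocks of
one or two consecutive indices. The law of a single probe does not depend on
the pairing. This gives the independence claim, and shows that
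$\alpha\in[\Phi'(y-\Delta),\Phi'(y+\Delta)]$. For $|z-y|\le\kappa_0y$, the
choice of $\kappa_0$ gives
\[
y^{c-1}/C\le\Phi'(z)\le Cy^{c-1},\qquad\Phi''(z)\le C\nu .
\]
Since $\nu y\le y^{c-1}\le\nu$, the claims about $\alpha$ and $\alpha'$ follow.

Given the stream, $X_s$ misses $S$ with probability
$o_s+\pi_s\one[Y_s\notin S]$, for constants $o_s\ge0$ and $\pi_s\ge1/4$. So
both probes of a pair miss $S$ with probability
\[
(1-x_s)(1-x_{s+1})-\pi_s\pi_{s+1}G_{b_s}(S)/9 .
\]
Hence the first $k$ probes miss with probability at most $(y+\Delta)^k$. For
$k=k_0$, the possible pair $(t,t+1)$ lowers this bound by at least $\nu G/C$.
Therefore
\[
\E_t[\mathrm{load}]\le\Phi(y+\Delta)-\nu G/C\le\Phi(y)+C\alpha\Delta-\nu G/C .
\]

Let $y_*=1-q(S)$. For $k\ge2$,
\[
y_*^k-y^k-ky^{k-1}(y_*-y)=(y_*-y)^2\sum_{j=0}^{k-2}(j+1)y^jy_*^{k-2-j}\ge y^{k-2}(y_*-y)^2 .
\]
Thus $\Phi(y)-\Phi(y_*)\le\Phi'(y)(y-y_*)-w_{k_0}\nu(y-y_*)^2$. Replacing
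$\Phi'(y)$ by $\alpha$ costs at most
\[
C\nu\Delta|y-y_*|\le\tfrac12w_{k_0}\nu(y-y_*)^2+C\nu\Delta^2 .
\]
Finally, $\nu\Delta^2\le\nu y\Delta\le C\alpha\Delta$ and $y-y_*=q(S)-x$.
\end{proof}

The first term in~\eqref{eq:item} is the regret of a linear problem. We will
charge every error that could accumulate over time to the last term.

\subsection{Learning from the Probes}\label{sec:main}
\algo{} assigns to each node $v$ a \emph{deficit} $D_s(v)$, which measures how
much less useful $v$ has been than the probes actually made. The weight of a
node decreases with its deficit. The observer knows only an old weight for
each node, and it learns the current one when it probes that node. It then
revisits the node with a probability that corrects the old weight exactly.

\paragraph{The algorithm}
Let $\epsilon=1/100$, $\Lambda=C_1L$, and $\eta=\epsilon/(4B\Lambda)$. The
constant $C_1\ge20$ is chosen last, and the constants $C$ in the proofs do not
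depend on it. Define
\[
\rho(D)=\begin{cases}1/(n+\eta D)&D\ge0,\\ e^{-\eta D/n}/n&D<0,\end{cases}
\qquad u(D)=n+\eta\max\{D,0\}.
\]
Then $(\ln\rho)'=-\eta/u$, $\rho'=-\eta h(\rho)$, and $\rho\ge1/u$. Start from
$D_0=D_1=0$, and put $p_s(v)=\rho(D_s(v))$ and $u_s(v)=u(D_s(v))$. The weights
$p_s$ need not sum to one.

Let $\ell_s(v)$ be the last index at most $s-5L$ at which $v$ was probed, or
$0$ if there is none. A pointer moves toward this index at bounded speed:
\[
\sigma_0(v)=0,\qquad\sigma_s(v)=\min\{\sigma_{s-1}(v)+2,\ \ell_s(v)\}.
\]
The \emph{old weights} are $\tilde p_s(v)=p_{\sigma_s(v)}(v)$. From them we form
\[
g_s(v)=\frac{h(\tilde p_s(v))}{\sum_{v'}h(\tilde p_s(v'))},\qquad
b_s=\tfrac54\tilde p_s+\bigl(1-\tfrac54|\tilde p_s|\bigr)g_s,
\]
and we run the stream on the $b_s$. Probe $s$ is chosen with a fair coin
$\xi_s$, where $\xi_s=1$ for $s\le0$.
\begin{enumerate}
\item If $\xi_s=0$, draw $X_s$ afresh from $b_s$.
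\item If $\xi_s=\xi_{s-L}=1$, set $X_s=Y_s$.
\item If $\xi_s=1$ and $\xi_{s-L}=0$, let $v=X_{s-L}$. Set $X_s=v$ with
probability
\begin{equation}\label{eq:revisit}
4\bigl(p_s(v)-\tfrac{15}{16}\tilde p_s(v)\bigr)\big/\,b_{s-L}(v),
\end{equation}
and otherwise draw $X_s$ from $g_s$.
\end{enumerate}
An item $(t,S)$ gives node $v$ the reward
\[
r_{t,S}(v)=2\hat\alpha\,\one[\xi_t=0]\,\frac{g_t(X_t)}{b_t(X_t)}\,
\bigl(\one_S(v)-\one_S(X_t)\bigr).
\]
Let $r_t$ be $1/m$ times the sum of these vectors over the items with index
$t$. The deficits evolve by
\[
D_{s+1}(v)=D_s(v)-r_{s-8L}(v)+\delta_s,\qquad
\delta_s=\begin{cases}B&|\tilde p_s|>e^{2\epsilon},\\
-B&|\tilde p_s|<e^{-2\epsilon},\\0&\text{otherwise.}\end{cases}
\]
If an instruction ever involves an invalid probability, the observer probes
arbitrarily from then on.

The observer can carry this out in polynomial time. The reward $r_{t,S}(v)$ is
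zero unless the item is at $v$ or at $X_t$. It is determined by the probes in
the window together with any probe of $v$ at an index at least $t$. So the
probe at $\ell_s(v)$ reveals $\tilde p_s(v)$, and the probe at $s-L$ reveals
the weight $p_s(v)$ in~\eqref{eq:revisit}. Since $L\ge c$, these probes belong
to earlier steps. The quantities $D_s,\sigma_s,\tilde p_s,g_s,b_s$ are all
prepared.

\begin{theorem}\label{thm:main}
On every sequence of items, the regret of \algo{} is $O(mn\log^2T)$.
\end{theorem}

The proof needs two lemmas. Let $s^*$ be the first index $s$ at which
$s-\sigma_s(v)>\Lambda u_s(v)$ for some $v$. The event $s^*\le s$ is prepared.

\begin{lemma}\label{lem:valid}
For $s<s^*$ all instructions are valid, every reward is at most $B$ in
absolute value, and
\[
e^{-\epsilon}p_s\le\tilde p_s\le e^{\epsilon}p_s,\quad
e^{-4\epsilon}\le|p_s|\le e^{4\epsilon},\quad
g_s\le2n\,h(\tilde p_s)\le2\tilde p_s,\quad
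0.6\,\tilde p_s\le b_s\le1.25\,\tilde p_s .
\]
If $C_1$ is large enough, then $\Pr(s^*\le T')\le1/T$.
\end{lemma}
\begin{proof}
We use induction on $s$. So far, each deficit has moved by at most $2B$ per
probe, and each $u_j(v)$ by at most $2B\eta=\epsilon/(2\Lambda)$. Since
$(\ln\rho)'=-\eta/u$, a weight changes by a factor of at most $e^\epsilon$
over any $\Lambda$ probes. Also, $u_j(v)\ge u_s(v)/2$ for
$\sigma_s(v)\le j\le s$, so
\[
\Bigl|\ln\frac{\tilde p_s(v)}{p_s(v)}\Bigr|\le\Lambda u_s(v)\cdot\frac{2B\eta}{u_s(v)/2}=\epsilon .
\]
If $|p_{s-1}|>e^{3\epsilon}$, then $\delta_{s-1}=B$ and no weight increases. If
$|p_{s-1}|<e^{-3\epsilon}$, no weight decreases. This proves the bound on
$|p_s|$, and so $0.95\le|\tilde p_s|\le1.06$.

From $h(z)\ge z/n-1/(4n^2)$ we get $\sum_vh(\tilde p_s(v))\ge1/(2n)$. This
gives the bound on $g_s$, and then the bound on $b_s$. Over at most $L$ probes
the old weights change by a factor of at most $e^{3\epsilon}$. Hence
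$b_s\ge b_{s-1}/3$, and the denominator of~\eqref{eq:revisit} is at least
$0.58\,\tilde p_s(v)$. Its numerator lies between $0$ and
$0.3\,\tilde p_s(v)$. Finally, a reward is at most
$2\Phi'(1)\cdot2/0.6\le B$ in absolute value.

Now suppose that $s^*=s\le T'$ because of node $v$, which we drop from the
notation. Unrolling the pointer gives
$\sigma_s=\min_{0\le j\le s}(\ell_j+2(s-j))$. As $\Lambda u_j$ moves by at most
one per probe, some $j\le s$ satisfies
\[
j-\ell_j>\Lambda u_s+(s-j)\ge\Lambda u_j .
\]
With $i=\ell_j$ we get $j-i>\Lambda u_i-(j-i)$, that is, $j-i>\Lambda u_i/2$.
Node $v$ is not probed in $(i,j-5L]$, and $5L\le\Lambda/4$. So the
$\lfloor\Lambda u_i/4\rfloor$ probes after $i$ precede $s^*$ and avoid $v$.

Given the past, each such probe $s'$ hits $v$ with probability at least
$b_{s'}(v)/2\ge1/(4u_{s'})\ge1/(8u_i)$. For fixed $i$ and $v$ the event
therefore has probability at most $e^{-\Lambda/64}$. A union bound over the at
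most $CT^2$ choices of $(i,v)$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:potential}
If $s^*>T'$, then for every distribution $q$,
\[
\isum\ip{q-p_t}{r_{t,S}}\le\frac{Cn\log T}{\eta}
+CL\eta\,\isum\sum_vh(p_t(v))\,|r_{t,S}(v)| .
\]
\end{lemma}
\begin{proof}
Let $F(D)=\int_0^D\rho$. Since $F''=-\eta h(\rho)$, for $|z|\le2B$ we have
\[
F(D+z)\ge F(D)+\rho(D)z-\eta h(\rho(D))z^2 .
\]
We apply this with $z=\delta_s-r_{s-8L}(v)$, for which
$z^2\le2\delta_s^2+2B|r_{s-8L}(v)|$. Note that
$\sum_vh(p_s(v))\le|p_s|/n\le1$. If $\delta_s\ne0$, then
$\delta_s(|p_s|-1)\ge\epsilon B/2\ge2\eta B^2$. Therefore
\[
\sum_v\bigl[F(D_{s+1}(v))-F(D_s(v))\bigr]\ge\delta_s-\ip{p_s}{r_{s-8L}}
-2B\eta\sum_vh(p_s(v))|r_{s-8L}(v)| .
\]
Sum over $s<T'$, and use $D_{T'}(v)=\sum_s\delta_s-\sum_tr_t(v)$. This gives
\[
\sum_t\ip{q-p_{t+8L}}{r_t}\le\sum_vF(D_{T'}(v))-\ip{q}{D_{T'}}
+2B\eta\sum_{t,v}h(p_{t+8L}(v))|r_t(v)| .
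\]
From $D_{T'}(v)\le2BT'$ we get $F(D_{T'}(v))\le C\log T/\eta$. From
$p_{T'}(v)\le2$ we get $-D_{T'}(v)\le(n/\eta)\ln(2n)$. It remains to replace
$p_{t+8L}$ by $p_t$, using $h(p_{t+8L}(v))\le2h(p_t(v))$ and
$|p_{t+8L}(v)-p_t(v)|\le CL\eta\,h(p_t(v))$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
Let $q$ be the best memoryless schedule. Fix an item $(t,S)$, and work under
$\Pr_t$ on the event $s^*>t+L$, which belongs to $\F_{t-4L}$.

The decision for probe $s$ uses only $\omega_s$ and $\omega_{s-L}$. Different
indices of the window use disjoint batches, so conditions (i) and (ii) of
Lemma~\ref{lem:item} hold. By~\eqref{eq:revisit}, the law of $X_s$ is
$\frac34b_s+p_s-\frac{15}{16}\tilde p_s$ plus a multiple of $g_s$. The term
$\frac{15}{16}\tilde p_s$ cancels, and the law is exactly
\begin{equation}\label{eq:law}
p_s+(1-|p_s|)\,g_s .
\end{equation}

Let $Q=\sum_{v\in S'}p_t(v)^2$. Lemmas~\ref{lem:gain} and~\ref{lem:valid} give
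\[
G\ge Q/C,\qquad g_t(S')\le CnQ .
\]
Over the window, $p_s(S')$ moves by at most $CL\eta Q$, and $|p_s|$ by at most
$CL\eta/n$. The pointers advance by at most two per probe, so each $g_s(v)$
changes by a factor $1+O(L\eta/n)$. By~\eqref{eq:law}, it follows that
$\Delta\le CL\eta Q$.

The law~\eqref{eq:law} is at least $p_s/2$, so
$y\ge b_t(V\setminus S)/C\ge b_t(S')/C\ge Q/C$. Since
$L\eta=\epsilon/(4BC_1)$, condition (iii) holds when $C_1$ is large.

The estimate $\hat\alpha$ is independent of the decision for probe $t$. Hence
\[
\E_t\,r_{t,S}(v)=\alpha(\one_S(v)-g_t(S)),\qquad
\E_t|r_{t,S}(v)|\le\alpha(\one_{S'}(v)+g_t(S')).
\]
Together with~\eqref{eq:law} and $\sum_vh(p_t(v))\le2/n$, this yields
\[
\E_t\ip{q-p_t}{r_{t,S}}=\alpha(q(S)-x),\qquad
\E_t\sum_vh(p_t(v))|r_{t,S}(v)|\le C\alpha Q .
\]
Define $Z_{t,S}=\ip{q-p_t}{r_{t,S}}-CL\eta\sum_vh(p_t(v))|r_{t,S}(v)|$, with
the constant of Lemma~\ref{lem:potential}. By~\eqref{eq:item} and
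$\alpha\le C\nu$, for large $C_1$ we have
\[
\E_t[\mathrm{load}]-\Phi(1-q(S))\le\E_tZ_{t,S}+\nu Q\,(CL\eta-1/C)\le\E_tZ_{t,S}.
\]

An item with $s^*\le t+L$ has load at most $C$, and any other item has
$|Z_{t,S}|\le C$. So the event $s^*\le T'$ contributes at most $CmT\cdot(1/T)$
to the regret. Outside this event, Lemma~\ref{lem:potential} gives
$\isum Z_{t,S}\le Cn\log T/\eta$. The theorem follows because
$1/\eta=O(\log T)$.
\end{proof}

In the model of~\cite{MRU}, each set $S$ is generated independently in each
step with probability $\pi(S)$, and
$\mathsf{cost}(q)=\sum_S\pi(S)\Phi(1-q(S))$.

\begin{corollary}
Suppose the observer knows only a bound $\bar m\ge\sum_S\pi(S)$ about the
process, and runs \algo{} with $m=\lceil6\bar m+3\log_2T\rceil$. Its expected
total load is at most $T\min_q\mathsf{cost}(q)+O(mn\log^2T)$.
\end{corollary}
\begin{proof}
By the Chernoff bound, some step has more than $m$ items with probability at
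most $T2^{-m}\le T^{-2}$. The total number of items has second moment at most
$(T\bar m+1)^2$. By Cauchy--Schwarz, this event contributes $O(m)$ to the
expected load. Thm.~\ref{thm:main} applies to every other sequence.
\end{proof}

\subsection{Items That Expire}\label{sec:expire}
\algo{} reads items that are long past their value. We now remove this
ability: probe $s$ returns only the items $(t,S)$ with $X_s\in S$ and
$s-L<t\le s$. Almost all activity at a rarely probed node is then never seen.

\begin{theorem}\label{thm:expire}
With this feedback, there is a polynomial-time observer whose regret is
$O(mn^2\log^3T)$ on every sequence of items.
\end{theorem}

The observer has two parts. A \emph{base learner} handles the nodes on which
the best schedule puts noticeable mass. The advantage of the other nodes can
be too small to estimate at an acceptable cost. For these, a \emph{bettor}
makes occasional trials that lose little and sometimes win much.

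\paragraph{The bettor}
A bettor faces a fixed sequence $z_1,\dots,z_J\in\{-1,0,1\}$. In round $j$ it
may \emph{play}, in which case it sees and wins $z_j$. Otherwise it sees
nothing.

\begin{lemma}\label{lem:bet}
For every $\mu\ge1$ there is a bettor with the following property. Let
$R=\sum_jz_j$ and $N=\sum_j|z_j|$. For every $\gamma\in[0,1/64]$, its expected
winnings are at least
\[
\gamma R-16\gamma^2N/\mu-2\mu\ln(1+J).
\]
\end{lemma}
\begin{proof}
The bettor keeps a counter $Z$, initially $1$, and a balance, initially $0$.
It marks each round with probability $1/Z$. It plays if the round is marked or
the balance is positive. After playing, it adds $z_j$ to the balance, and
resets the balance to $0$ if it became negative. After a marked round with
$z_j\ne0$, it multiplies $Z$ by $1+1/\mu$.

The winnings are at least the final balance minus the number of
multiplications. The final counter has mean $1+N/\mu$. By Jensen's inequality,
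the expected number of multiplications is at most $2\mu\ln(1+J)$. This settles
the case $R\le0$.

Let $R\ge1$. For $i=0,\dots,\lfloor R/2\rfloor$, call \emph{good} the round
that follows the last time the partial sum of the $z_j$ equals $i$. There are
at least $R/2$ good rounds. If one of them is marked, the balance stays
positive from then on and ends at $R/2$ or more.

Generate the marks with independent uniform variables. Let $Z'$ be the counter
obtained from the same variables when the good rounds are skipped. It equals
$Z$ until a good round is marked, and it is independent of the variables of
the good rounds. By Markov's inequality, $Z'$ never exceeds $2(1+N/\mu)$ with
probability at least $1/2$. So some good round is marked with probability at
least
\[
\frac12\Bigl(1-\exp\Bigl(-\frac{R}{4(1+N/\mu)}\Bigr)\Bigr)\ge\frac1{32}\min\{1,\mu R/N\}.
\]
The expected final balance is thus at least
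$\min\{R,\mu R^2/N\}/64\ge\gamma R-16\gamma^2N/\mu$.
\end{proof}

\paragraph{The base learner}
Using $\omega_s$, label index $s$ with probability $1/(10L)$, by a uniformly
random node. Index $s$ is \emph{reserved for $v$} if its label is $v$ and the
$2L$ indices before it have no label. This has probability
\[
\beta=\frac{(1-1/(10L))^{2L}}{10Ln}=\Theta\Bigl(\frac1{Ln}\Bigr).
\]
A window contains at most one reserved index. For a large constant $C_2$,
again chosen last, put
\[
\kappa=\beta/C_2,\qquad\eta=\kappa/(C_2L),\qquad\mu=C_2/\kappa .
\]
The base learner keeps distributions $p_s$, starting from the uniform one, and
runs the stream with $b_s=p_s$. We cancel every pair that has an index within
distance $L$ of a reserved index. The observer probes $Y_s$, unless $s$ is
reserved for $v$ and the bettor of $v$ plays. In that case it probes $v$.

We apply Lemma~\ref{lem:item} to the stream itself, so from now on
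$x_s,\hat\alpha,\alpha$, and the related symbols refer to $Y$. The stream in
the window of $(t,S)$ uses only batches between $t-3L-1$ and $t+2L$. A pair is
canceled with probability at most $1/2$. Hence (i) and (ii) hold. Write
$x'=p_t(S')=\min\{x,y\}$.

Let $g_t$ now be $p_t$ conditioned on the non-light nodes, so that
$g_t\le2p_t$. Let $\chi_t$ be the indicator that the window has no reserved
index, divided by the probability $1-Ln\beta\ge0.9$ of that event. With
$d=\one_S(v)-\one_S(Y_t)$, the rewards are
\[
r_{t,S}(v)=\chi_t\,\hat\alpha\,\frac{g_t(Y_t)}{p_t(Y_t)}\,
\frac{\one[Y_{t+2}=v]}{p_{t+2}(v)}\,(d-\kappa|d|).
\]
The observer can compute them, because it probed the whole window of the
stream whenever $\chi_t\ne0$. With $r_t$ defined as before, the update is
\[
1/p_{s+1}(v)=1/p_s(v)-\eta\,r_{s-8L}(v)+\lambda_s,
\]
where $\lambda_s$ makes $p_{s+1}$ a distribution. The $p_s$ are prepared, and
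they do not depend on the bettors.

\begin{lemma}\label{lem:base}
For large $C_2$, each update changes each probability by a factor
$1+O(\eta)$. In particular, the stream is well defined,
$\Delta\le CL\eta x'$, and (iii) holds. For every node $v$,
\[
\E\isum\alpha(\one_S(v)-x)\le\frac{Cn\log T}{\eta}
+\kappa\,\E\isum\alpha\bigl(\one_{S'}(v)+16nG-x'/2\bigr).
\]
\end{lemma}
\begin{proof}
Consider one update, from $p=p_s$ to $p'$, with $r=r_{s-8L}$. Let
$\varphi_v=\eta p(v)r(v)$ and $A=\sum_v|\varphi_v|$. By induction,
probabilities have changed by a factor of at most $2$ over the last $8L$
updates. Hence $A\le C\eta\le1/100$.

Put $\vartheta_v=\varphi_v-\lambda p(v)$, so that
$p'(v)=p(v)/(1-\vartheta_v)$. The normalization requires
$\sum_vp(v)\vartheta_v/(1-\vartheta_v)=0$. Let $v_0$ maximize $p$. At
$\lambda=2A/p(v_0)$ this sum is at most
\[
p(v_0)\Bigl(\frac{A-|\varphi_{v_0}|}{0.97}-\frac{2A-|\varphi_{v_0}|}{1.03}\Bigr)\le0 .
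\]
In the same way it is nonnegative at $\lambda=-2A/p(v_0)$. So $\lambda_s$ lies
between these values, and $|\vartheta_v|\le3A$. This proves the first claims.

Let $\mathcal D(q,p)=\sum_v\bigl(q(v)/p(v)-1-\ln(q(v)/p(v))\bigr)\ge0$.
Expanding the definition gives
\begin{align*}
\eta\ip{q-p}{r}&=\mathcal D(q,p)-\mathcal D(q,p')+\mathcal D(p,p'),\\
\mathcal D(p,p')+\mathcal D(p',p)&=\sum_v\varphi_v\vartheta_v/(1-\vartheta_v)\le4A^2 .
\end{align*}
We sum over the updates, use $A^2\le C\eta A$, and replace $p_{t+8L}$ by
$p_t$. The result is
\[
\isum\ip{q-p_t}{r_{t,S}}\le\mathcal D(q,p_1)/\eta+CL\eta\,\isum\ip{p_t}{|r_{t,S}|}.
\]
Let $q$ put mass $1-1/T$ on $v$ and spread the rest uniformly over $V$. Then
$\mathcal D(q,p_1)\le n\ln T$.

With $e(v)=|\one_S(v)-g_t(S)|$, we have
\[
\E_t\,r_{t,S}(v)=\alpha\bigl(\one_S(v)-g_t(S)-\kappa e(v)\bigr),\qquad
\E_t|r_{t,S}(v)|\le2\alpha e(v).
\]
After taking expectations, replacing $q$ by the point mass at $v$ costs at
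most $C$. Since $CL\eta\le\kappa/2$ for large $C_2$, we obtain
\[
\E\isum\alpha(\one_S(v)-x)\le Cn\log T/\eta+\kappa\,\E\isum\alpha\bigl(e(v)-\ip{p_t}{e}/2\bigr).
\]
Now $\ip{p_t}{e}=x'(1-g_t(S'))+(1-x')g_t(S')\ge x'$ and
$e(v)\le\one_{S'}(v)+g_t(S')$. Finally,
$g_t(S')\le4n\sum_{u\in S'}p_t(u)^2\le16nG$ by Lemma~\ref{lem:gain}.
\end{proof}

\paragraph{Combining the two parts}
The rounds of the bettor of $v$ are the indices $s\le T'$ reserved for $v$.
For an item with $t\le s<t+K$, let
\[
\hat a_s=\sum_{k>s-t}w_k\prod_{t\le j<t+k,\ j\ne s}\one[Y_j\notin S].
\]
Probing $v$ instead of $Y_s$ lowers the load of the item by exactly
$(\one_S(v)-\one_S(Y_s))\hat a_s$. The observer then does not see $Y_s$, so it
uses $Y_{t+K}$ as a substitute. Put $\hat a_s=0$ for the other items, and
\[
\hat z_s=\isum\bigl(\one_S(v)-\one_S(Y_{t+K})\bigr)\hat a_s\in[-B,B].
\]
Let $z_s$ be the sign of $\hat z_s$ with probability $|\hat z_s|/B$, and $0$
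otherwise. The $z_s$ are defined whether or not anyone plays, and they are
independent of the bettors' coins. A bettor that plays at $s$ learns $z_s$
from the probes up to $s+K$, before its next round. Each node runs the bettor
of Lemma~\ref{lem:bet} on its values $z_s$.

\begin{proof}[Proof of Thm.~\ref{thm:expire}]
The total load is that of the stream minus the savings of the bettors. Let
$a_s$ be $\hat a_s$ with each indicator replaced by $1-x_j$. Then
$\alpha'=\sum_sa_s$ lies in $[\Phi'(y-\Delta),\Phi'(y+\Delta)]$.

Consider a reserved index $s$. Condition on all labels, all pairing coins, the
bettors' coins, and $\F_{s-L}$. This fixes the decision to play at $s$, and
leaves the $Y_j$ with $|j-s|\le K$ independent with laws $p_j$. So the use of
$Y_{t+K}$ in place of $Y_s$ changes the expected saving on an item by at most
$2\Delta a_s$. Hence
\[
\E[\text{savings}]/m\ge B\,\E[\text{winnings of all bettors}]-C\,\E\isum\alpha\Delta .
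\]
Under $\Pr_t$, each index of the window is reserved for $v$ with probability
$\beta$. Therefore the sums $R_v$ and $N_v$ of the bettor of $v$ satisfy
\[
B\,\E R_v=\beta\,\E\isum\alpha'(\one_S(v)-x_{t+K}),\qquad
B\,\E N_v\le\beta\,\E\isum\alpha'(\one_{S'}(v)+2x').
\]

Let $q$ be the best memoryless schedule, and let
$W=\{v:q(v)\le\beta/64\}$. For an item, put $H=G+(q(S)-x)^2$. We have
$q(S')\le x'+|q(S)-x|$ and $h(2z)\le4h(z)$. So Lemma~\ref{lem:gain} gives
$h(q(S'))\le CH$.

\emph{Nodes in $W$.} Apply Lemma~\ref{lem:bet} with $\gamma=q(v)/\beta$ for
$v\in W$, and with $\gamma=0$ for the other nodes. For the quadratic terms we
use
\[
\sum_{v\in W\cap S'}q(v)^2\le h(q(S'))\le CH,\qquad\sum_{v\in W}q(v)^2\le\beta .
\]
In the linear terms we replace $\alpha'(\one_S(v)-x_{t+K})$ by
$\alpha(\one_S(v)-x)$. Since $\sum_vq(v)|\one_S(v)-x|\le2y+|q(S)-x|$,
Lemma~\ref{lem:item} bounds the error for one item by
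\[
C\alpha\Delta+C\nu\Delta\bigl(y+|q(S)-x|\bigr)\le C\alpha\Delta+CL\eta\,\nu H .
\]
Here we used $|q(S)-x|\le y+H/y$ and $\Delta\le CL\eta y$. Altogether,
\begin{multline*}
\E[\text{savings}]/m\ge\E\isum\sum_{v\in W}q(v)\,\alpha(\one_S(v)-x)-Cn\mu\log T\\
-C\,\E\isum\Bigl[\alpha x'\Bigl(L\eta+\frac1\mu\Bigr)+\nu H\Bigl(L\eta+\frac1{\beta\mu}\Bigr)\Bigr].
\end{multline*}

\emph{Nodes outside $W$.} These have total mass at least $1/2$. If $S'$
contains one of them, then $\min\{q(S'),1/n\}\ge\beta/64$. In all cases,
therefore, $q(S'\setminus W)\le64\,h(q(S'))/\beta$. Since also $n\le1/\beta$,
Lemma~\ref{lem:base} gives
\[
\E\isum\sum_{v\notin W}q(v)\,\alpha(\one_S(v)-x)\le\frac{Cn\log T}\eta
+\E\isum\Bigl[\frac{C\kappa}{\beta}\,\nu H-\frac\kappa4\,\alpha x'\Bigr].
\]

Now sum~\eqref{eq:item} over the items, with
$q(S)-x=\sum_vq(v)(\one_S(v)-x)$, and subtract the savings. The regret divided
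by $m$ is at most $Cn(1/\eta+\mu)\log T$ plus
\[
\E\isum\Bigl[\alpha x'\Bigl(CL\eta+\frac C\mu-\frac\kappa4\Bigr)
+\nu H\Bigl(CL\eta+\frac C{\beta\mu}+\frac{C\kappa}\beta-\frac1C\Bigr)\Bigr].
\]
Both parentheses are negative when $C_2$ is large. Finally, $1/\eta=O(nL^2)$
and $\mu=O(nL)$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We return to the model of Sect.~\ref{sec:def}, where items do not expire and
$f$ is not truncated. The bounds therefore apply to both kinds of feedback.

\begin{theorem}\label{thm:lower}
If $T\ge n\ge2c$, every observer has regret at least $mn/C$ on some sequence.
If $c=1$ and $T\ge\max\{n^2,C\}$, every observer has regret at least
$mn\log T/C$ on some sequence.
\end{theorem}
\begin{proof}
Repeating each item $m$ times multiplies the regret by $m$, so let $m=1$. Let
$R$ be the worst-case regret of the observer.

For the first claim, generate $\{v\}$ in every step, where $v$ is one
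uniformly random node. Probes return nothing until $v$ is found. So with
probability at least $1/2$, $v$ is not found in the first
$\lfloor n/(2c)\rfloor$ steps. Each of these steps then costs at least $f(1)$
more than always probing $v$.

For the second claim, toss a fair coin in each step. The \emph{basic} sequence
generates $\{1\}$ on heads and nothing on tails. The probe of a step is
independent of its coin. Comparing with the schedule that always probes node
$1$, we get
\begin{equation}\label{eq:basic}
R\ge\tfrac12f(1)\,\E[\text{number of probes of nodes other than $1$ in steps }1,\dots,T].
\end{equation}

Let $\gamma=\Phi(0)+\Phi(1)-2\Phi(1/2)\ge f(2)/2$, and fix an integer
$M\ge\max\{2,2\Phi(1)/\gamma\}$. For $v\ne1$ and $Mt\le T$, modify the basic
sequence as follows. Generate $\{v\}$ on tails in the steps of $(t,Mt]$, and
generate nothing after step $Mt$. Up to step $Mt$, the observer cannot tell
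the two sequences apart until it probes $v$ in $(t,Mt]$. So it makes such a
probe with the same probability $P$ in both.

If it makes none, the items at $v$ have load $\Phi(1)$ each, up to a total
error of $\sum_aaf(a)=\Phi'(1)$. Each item at node $1$ has load at least
$\Phi(0)$. Comparing with the uniform schedule on $\{1,v\}$ gives
\begin{align*}
R&\ge\frac{Mt}2\Phi(0)+\frac{(M-1)t}2\Phi(1)-PMt\,\Phi(1)-\Phi'(1)-Mt\,\Phi(1/2)\\
&\ge Mt\bigl(\gamma/4-P\,\Phi(1)\bigr)-\Phi'(1).
\end{align*}
If $R>T^{3/4}\ge nT^{1/4}$, we are done. Otherwise $P\ge\gamma/(8\Phi(1))$
whenever $t\ge t_0=\lceil8(T^{3/4}+\Phi'(1))/\gamma\rceil$. There are
$\Omega(\log T)$ disjoint intervals $(M^jt_0,M^{j+1}t_0]$ in $[1,T]$. On the
basic sequence, each of the $n-1$ other nodes is probed in each interval with
constant probability. Now~\eqref{eq:basic} gives the claim.
\end{proof}

\section{Conclusions}\label{sec:concl}
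An observer that starts with no knowledge of the items can match the best
memoryless schedule on every sequence, up to a total excess of
$O(mn\log^2T)$. This is optimal up to a factor $\log T$ for one probe per
step, and up to $\log^2T$ for any fixed number of probes. The excess stays
polylogarithmic in $T$ when items expire.

Our guarantees are in expectation, for sequences that do not react to the
observer, and we have not optimized their dependence on $f$ and $c$. It
remains open whether the last logarithmic factors can be removed, and whether
the factor $n^2$ is necessary when items expire.

\end{document}
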